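# How large must the groups be? Grouped convex penalties on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grouped variables Lasso predicts at a sparse rate when the design satisfies a coherence condition. We ask whether a better choice of groups can replace such conditions. The setting is Gaussian regression with a fixed design, $p\le n$ variables and at most $s\ge3$ nonzero coefficients of arbitrary size. The penalty is any sum of convex functions of at most $d$ variables each. The groups may overlap, and the penalty may depend on the design but not on the response. We prove that, for the least favourable design, the best such estimator has maximal prediction risk of exact order $\sigma^2(p-d+s\log(ep/s))/n$. If each term may depend on $d$ arbitrary linear forms, the order becomes $\sigma^2\min(p,ps/d)/n$, up to logarithmic factors. For sums of seminorms, we also obtain lower bounds that allow an oracle to choose the tuning parameter.

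*Key words:* Lasso, Group Lasso, Convex penalty, Preconditioning, Lower bounds, Sparsity.
*MSC:* Primary: 62J07, Secondary: 62C20.

## 1 Introduction

Suppose that we observe

$$Y=X\beta^*+\varepsilon,\tag{1.1}$$

where $X$ is a deterministic $n\times p$ matrix and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The vector $\beta^*$ belongs to the set $B_0(s)$ of vectors with at most $s$ nonzero components. We write $|\cdot|$ for the Euclidean norm and $\|a\|_n^2=|a|^2/n$. Our subject is the estimator

$$\hat\beta\in\underset{\beta\in\mathbb R^p}{\operatorname{Argmin}}\left\{\|Y-X\beta\|_n^2+\operatorname{pen}(\beta)\right\}.\tag{1.2}$$

The Lasso of Tibshirani [20] penalizes the variables one at a time, and the Group Lasso of Yuan and Lin [21] penalizes them in groups. Usually the groups come with the problem, as in Huang and Zhang [9] and Lounici et al. [14]. In the Grouped Variables Lasso (GVL) of Chesneau and Hebiri [5], they are chosen by the statistician, who cuts the variables into blocks of length $\lfloor\log p\rfloor$. These authors bound the prediction error by a multiple of $\sigma^2\log(np)/n$ times the number of active blocks. They assume that the columns are weakly correlated. Best subset selection, by contrast, attains $\sigma^2s\log(ep/s)/n$ on every design (Birgé and Massart [3]).

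If the groups are ours to choose, we can try to use them against the correlations. We may place correlated columns in the same group, whiten each group, let groups overlap, or change the norm inside them. This suggests a question: *how large must the groups be before no assumption on the design is needed?*

For $3\le s\le p\le n$, we show that the best risk that groups of at most $d$ variables can guarantee, uniformly over designs and over $B_0(s)$, has order

$$\frac{\sigma^2}{n}\Big(p-d+s\log\frac{ep}{s}\Big).$$

Each variable left outside the largest group costs a fixed fraction of a degree of freedom, even if other groups cover it. In this worst-case sense, groups containing 99% of the variables improve on ordinary least squares by at most a constant factor. If the groups consist of $d$ arbitrary linear forms, the order is $\sigma^2\min(p,ps/d)/n$, up to logarithms.

The lower bounds are the main contribution. The closest earlier results, by Zhang, Wainwright and Jordan [22] and Kelner et al. [12, 13], concern penalties whose terms involve one variable or one linear form.

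Section 2 defines the estimators. Section 3 isolates the property that makes a design hard. Section 4 states the results and compares them with earlier work, and Section 5 contains the proofs.

## 2 The grouped estimators

Fix $d\in\{1,\dots,p\}$. We consider (1.2) with

$$\operatorname{pen}(\beta)=\sum_{l=1}^Lf_l(\beta),\tag{2.1}$$

where $L$ is any integer and each $f_l:\mathbb R^p\to\mathbb R$ is convex. We distinguish two classes.

- *Groups of variables.* The penalty belongs to $\mathcal G_d$ if each $f_l$ depends only on $(\beta_j)_{j\in G_l}$, for a set $G_l$ with $\operatorname{Card}(G_l)\le d$.
- *Groups of linear forms.* The penalty belongs to $\mathcal L_d$ if each $f_l$ depends only on $A_l\beta$, for a matrix $A_l$ of rank at most $d$.

Thus $\mathcal G_d\subseteq\mathcal L_d$. We call the penalty *homogeneous* if each $f_l$ is a seminorm.

**Comments on the two classes.** The weighted Lasso and the elastic net belong to $\mathcal G_1$, and the fused Lasso on any graph belongs to $\mathcal G_2$. The GVL penalty belongs to $\mathcal G_{\lfloor\log p\rfloor}$ for any ordering of the variables, with or without whitening of the blocks. The overlapping group norms of Jenatton et al. [11] belong to $\mathcal G_d$, where $d$ is the largest group size. The class $\mathcal L_1$ contains $\|A\beta\|_1$ for every matrix $A$, with any number of rows.

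For a class $\mathcal C$, our criterion is

$$\mathcal R(\mathcal C,s)=\sup_{X\in\mathbb R^{n\times p}}\ \inf_{\operatorname{pen}\in\mathcal C}\ \sup_{\beta^*\in B_0(s)}\mathbb E\|X\hat\beta-X\beta^*\|_n^2.$$

The infimum is over penalties for which (1.2) always has a solution; the fit $X\hat\beta$ is then unique. The groups and the functions $f_l$ may depend on $X$, $\sigma$ and $s$.

## 3 Assumptions

Unless stated otherwise, $3\le s\le p\le n$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $g$ for a standard Gaussian vector, $P_V$ for the orthogonal projector onto a subspace $V$, and $g_V=P_Vg$.

Our theorems impose no condition on the design. The assumption below describes the designs that we construct for the lower bounds. Given an invertible $p\times p$ matrix $X_0$ and a seminorm $F$ on $\mathbb R^p$, set

$$M_s(F)=\max\{F(v):\ v\in X_0B_0(s),\ |v|=1\}.$$

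**Assumption (H)$(\mathcal C,s,m,W)$.** There is a subspace $V\subseteq\mathbb R^p$ of dimension $m\ge1$ such that, for every homogeneous $\operatorname{pen}\in\mathcal C$, the seminorm $F(v)=\operatorname{pen}(X_0^{-1}v)$ satisfies

$$\mathbb EF(g_V)\le W\,M_s(F).\tag{3.1}$$

To remove the noise in $V$, a penalty needs the left side to be at least of order $m$. Inequality (3.1) then forces a bias of order $m/W$ on some sparse signal.

**Lemma 3.1** *If $p-d\ge C$, some matrix $X_0$ satisfies (H)$(\mathcal G_d,s,m,1)$ for all $s\ge3$, with $m\ge c(p-d)$.*

**Lemma 3.2** *If $p\ge C$, there are a matrix $X_0$ and an integer $m\ge cp/\log p$, both depending only on $p$, such that (H)$(\mathcal L_d,s,m,W)$ holds for all $d$ and all $s\ge3$, with*

$$W=C(\log p)^2\sqrt{m(d+s)/s}.$$

*Every canonical basis vector belongs to $X_0B_0(3)$. Moreover, (3.1) holds with the value of $W$ for $d=1$ whenever $\operatorname{pen}(\beta)=\sum_l|A_l\beta|$, whatever the ranks of the $A_l$.*

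To turn $X_0$ into a design $X$, we append $n-p$ zero rows and rescale each column to have $\|\cdot\|_n$-norm one.

## 4 Theoretical properties

### 4.1 Main results

The first theorem settles the case of groups of variables.

**Theorem 4.1** *For $3\le s\le p\le n$ and $1\le d\le p$,*

$$c\,\frac{\sigma^2}{n}\Big(p-d+s\log\frac{ep}s\Big)\le\mathcal R(\mathcal G_d,s)\le C\,\frac{\sigma^2}{n}\Big(p-d+s\log\frac{ep}s\Big).$$

The upper bound uses a single group and leaves the other $p-d$ variables unpenalized. No system of overlapping groups improves on this by more than a constant factor. The hard design has many near-dependencies among triples of columns. They are arranged along an expander graph, so that no choice of groups can contain their effect.

The second theorem shows what an arbitrary linear preprocessing can gain.

**Theorem 4.2** *For $3\le s\le p\le n$ and $1\le d\le p$,*

$$\frac{c}{(\log p)^5}\,\frac{\sigma^2}{n}\min\Big(p,\frac{ps}d\Big)\le\mathcal R(\mathcal L_d,s)\le C\,\frac{\sigma^2}{n}\min\Big(p,\frac{ps}d\log\frac{ep}s\Big).$$

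For large $p$, a single design gives the lower bound for all $d$ and $s$. Its columns are slightly perturbed intermediate values of the fast Walsh–Hadamard transform.

For homogeneous penalties, tuning on the data does not remove these obstructions. Let $\hat\beta_\lambda$ be the estimator with penalty $\lambda\operatorname{pen}$.

**Proposition 4.1** *Let $3\le s\le p\le n$, and consider either of the following cases:*

- *$\mathcal C=\mathcal G_d$, $p-d\ge C$ and $\rho=p-d$;*
- *$\mathcal C=\mathcal L_d$, $p\ge C$ and $\rho=\min(p,ps/d)/(\log p)^5$.*

*There is a design of rank $p$ with normalized columns such that, for every homogeneous $\operatorname{pen}\in\mathcal C$, some $\beta^*\in B_0(s)$ satisfies*

$$\mathbb P\Big(\inf_{\lambda\ge0}\|X\hat\beta_\lambda-X\beta^*\|_n^2\ge c\,\sigma^2\rho/n\Big)\ge\frac1{16}.$$

For sums of Euclidean norms, such as the GVL penalty, we need no restriction on the size of the groups.

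**Corollary 4.1** *Let $C\le p\le n$. There is a design of rank $p$ with normalized columns with the following property. For every penalty $\sum_{l=1}^L|A_l\beta|$, with matrices $A_l$ of any ranks, some $\beta^*\in B_0(3)$ with $\|X\beta^*\|_n\le4\sigma p/\sqrt n$ satisfies*

$$\mathbb P\Big(\inf_{\lambda\ge0}\|X\hat\beta_\lambda-X\beta^*\|_n^2\ge\frac{c\,\sigma^2p}{n(\log p)^5}\Big)\ge\frac1{16}.$$

### 4.2 Comparison with the GVL and with earlier lower bounds

Take $n=p$ large and $s=3$. Under the assumptions of [5], the GVL has error of order $\sigma^2\log p/n$. By Theorem 4.1, groups of variables guarantee this rate on all designs if and only if $d\ge p-O(\log p)$. By Theorem 4.2, groups of linear forms need $d\ge cp/(\log p)^6$. With blocks of length $\lfloor\log p\rfloor$, Proposition 4.1 gives one design on which the GVL fails to be uniformly consistent, for every fixed partition and every rule for choosing $\lambda$.

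Designs on which the Lasso predicts poorly appear in Candès and Plan [4] and Dalalyan et al. [6]. Zhang et al. [22] prove a lower bound of order $n^{-1/2}$ for a class of coordinatewise separable penalties, under oracle tuning. This corresponds to $d=1$. Their design is made of $2\times2$ blocks, so grouping and whitening the pairs removes its correlations. Theorem 4.1 allows groups of every size, adapted to the design. On the other hand, their result covers signals of bounded $l_1$-norm and local minima of nonconvex penalties, which ours does not.

Kelner et al. [12, 13] prove lower bounds on the sample size needed by the preconditioned Lasso under correlated Gaussian designs. Their penalties have the form $\|A\beta\|_1$. We borrow from them the idea of building an ill-conditioned design from a sparse matrix whose kernel contains no sparse vector. The exact order $p-d$ requires a version with three nonzero entries per row that remains optimal, up to a constant, as $d$ approaches $p$. Theorem 4.2 requires a different inequality, (5.4) below, which holds for every seminorm of rank at most $d$.

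The conflict between noise and bias in Lemma 5.1 follows the noise barrier and large signal bias of Bellec [1].

### 4.3 Discussion on the assumptions

As in [5], the size of the coefficients is unrestricted, and the lower bounds use this. Only Corollary 4.1 gives an explicit bound on the signal. We have not tried to optimize the constants. The penalties in the upper bounds come from a compactness argument, and we claim no efficient algorithm for them.

If $p>n$, a lower bound $c\sigma^2(n-d)/n$ remains valid for disjoint groups and nonnegative $f_l$, provided that $n-d\ge C$. Indeed, append $p-n$ zero columns to the hard $n\times n$ design. Minimizing each $f_l$ over the added variables gives a penalty of $\mathcal G_d$ on the original ones. This argument fails for overlapping groups.

Penalties defined by minimizing over latent variables, such as that of Jacob et al. [10], need not have the form (2.1) with small $d$. We also leave open the case $s\le2$ and the exact logarithmic factor in Theorem 4.2.

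## 5 Proofs of the main results

**Proof of Lemma 3.1.** We first construct a sparse matrix and then the design. Put $m_0=\lfloor2^{-130}(p-d)\rfloor$, which is positive when $C$ is large. In this proof, $|U|$ is the cardinality of a set $U$.

*A $(p-m_0)\times p$ matrix with at most three nonzero entries per row, any $d$ columns of which are independent.* By Friedman's theorem [7], for every large $p$ there are permutations $\pi_1,\pi_2$ of $\{1,\dots,p\}$ such that the 4-regular multigraph with edges $\{j,\pi_i(j)\}$ has second eigenvalue at most $7/2$. Counting the edges that leave a set $U$ gives

$$2\sum_{i=1}^2|\pi_i(U)\setminus U|\ge\frac{|U|(p-|U|)}{2p}.$$

Hence $\Gamma(U)=U\cup\pi_1(U)\cup\pi_2(U)$ satisfies

$$|\Gamma(U)|\ge|U|+\tfrac1{16}\min(|U|,p-|U|).\tag{5.1}$$

Form a bipartite graph with $p$ columns and $p$ rows by joining column $j$ to rows $j,\pi_1(j),\pi_2(j)$. All degrees are at most three, so a ball of radius 128 has at most $2^{130}$ vertices. We can therefore choose greedily a set $T$ of $m_0$ rows whose pairwise distances exceed 128. We claim that

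$$|\Gamma(U)\setminus T|\ge|U|\qquad\text{whenever }|U|\le d.\tag{5.2}$$

If $|U|>p/2$, this follows from (5.1) and $m_0\le(p-d)/16$. If $0<|U|\le p/2$, we may treat components separately and assume that the subgraph on $U\cup\Gamma(U)$ is connected. Let $k=|\Gamma(U)\cap T|$.

- If $k\le1$, the claim holds because $|\Gamma(U)|-|U|$ is a positive integer.
- If $k\ge2$, each of these $k$ rows starts a path of 64 vertices in the subgraph, and these paths are disjoint. Thus $64k\le|U|+|\Gamma(U)|\le4|U|$, and (5.1) gives the claim.

Delete the rows in $T$. Put a separate indeterminate in each entry corresponding to a remaining edge, and zero elsewhere. By (5.2) and Hall's theorem, every set of $d$ columns can be matched to $d$ distinct rows. The corresponding minor is a nonzero polynomial. Choosing real values at which none of these finitely many polynomials vanishes gives the required matrix.

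*The design.* Let $w_1,\dots,w_{p-m_0}\in B_0(3)$ be the rows of this matrix, and let $V$ be its kernel. Then $m=\dim V\ge m_0$.

For every $G$ with $|G|\le d$, the restrictions of the $w_i$ to $G$ span $\mathbb R^G$. There are finitely many such sets. Hence there is a number $B_1$, depending only on the matrix, such that every $\beta$ agrees on $G$ with a combination $\sum_i\alpha_iw_i$ satisfying $\max_i|\alpha_i|\le B_1|\beta|$. A seminorm $f_l$ that depends only on the coordinates in $G$ therefore satisfies $f_l(\beta)\le B_1|\beta|\sum_if_l(w_i)$. Summing over $l$, we obtain

$$\operatorname{pen}(\beta)\le B_1|\beta|\sum_i\operatorname{pen}(w_i)$$

for every homogeneous penalty in $\mathcal G_d$.

Set $X_0=P_V+\tau P_{V^\perp}$ with $\tau>0$. Then $X_0^{-1}g_V=g_V$, and $\operatorname{pen}(w_i)=F(\tau w_i)\le\tau|w_i|M_3(F)$. Consequently,

$$\mathbb EF(g_V)\le\Big(\tau B_1\sqrt p\sum_i|w_i|\Big)M_3(F).$$

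Choose $\tau$ so that the bracket is at most one. Since $M_3(F)\le M_s(F)$, the lemma follows. ∎

**Proof of Lemma 3.2.** Let $N=2^k$, where $k$ is the largest integer with $(k+1)2^k\le p$. Then $N\ge cp/\log p$.

We use the following theorem of Guédon et al. [8]. Every orthonormal system of $N$ functions bounded by one on a probability space, with $N$ large, contains at least $N/2$ functions on whose span

$$\|\cdot\|_{L_2}\le C\sqrt{\log N}\,(\log\log N)^{5/2}\|\cdot\|_{L_1}.$$

Apply it to the Walsh functions. We obtain a set $I\subseteq\{0,1\}^k$ of cardinality $m\ge N/2$ and a number $1\le\Lambda\le C(\log p)^{2/3}$ with the following property. If $a_j=((-1)^{i\cdot j})_{i\in I}$ and $J$ is uniform on $\{0,1\}^k$, then

$$\mathbb E\,a_Ja_J'=I_m,\qquad\mathbb E|\langle a_J,y\rangle|\ge|y|/\Lambda\quad\text{for all }y\in\mathbb R^I.\tag{5.3}$$

*The design.* Label $(k+1)N$ of the canonical vectors of $\mathbb R^p$ as $e_{t,i}$, with $0\le t\le k$ and $i\in\{0,1\}^k$. Identify $\mathbb R^I$ with $V=\operatorname{span}\{e_{0,i}:i\in I\}$, and put $\tau=1/(4p^2)$.

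Define columns $x_{0,i}=e_{0,i}$ for $i\in I$ and $x_{0,i}=\tau e_{0,i}$ for $i\notin I$. For $t\ge1$, define

$$x_{t,i}=x_{t-1,i^0}+(-1)^{i_t}x_{t-1,i^1}+\tau e_{t,i},$$

where $i^0$ and $i^1$ are obtained from $i$ by setting bit $t$ to 0 and to 1. The remaining columns of $X_0$ are the unused canonical vectors.

This matrix is triangular and invertible, and each canonical vector is a combination of at most three columns. Unfolding the recursion gives $x_{k,j}=a_j+\tau b_j$, where $b_j$ is a sum of at most $2N$ signed canonical vectors.

*An inequality for one term.* Let $Z=\sum_{i=1}^s\gamma_ia_{J_i}$, where the $\gamma_i$ are standard Gaussian, the $J_i$ are copies of $J$, and all are independent. Put $Q=2(4\Lambda^2d+s)$. We show that every seminorm $F_l$ vanishing on a subspace of codimension at most $d$ satisfies

$$\mathbb EF_l(g_V)\le\frac{4\Lambda^2\sqrt Q}{s}\,\mathbb EF_l(Z).\tag{5.4}$$

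The law of $Z$ does not depend on $F_l$, which will allow us to sum over $l$.

There is a subspace $E\subseteq V$ of dimension at most $d$ such that $F_l(v)=F_l(P_Ev)$ for $v\in V$. Set

$$u=P_Ea_J\,\mathbf 1\{|P_Ea_J|^2\le4\Lambda^2d\}.$$

By Markov's inequality, the indicator vanishes with probability at most $1/(4\Lambda^2)$. By (5.3) and the Cauchy–Schwarz inequality, $\mathbb E|\langle u,y\rangle|\ge|y|/(2\Lambda)$ for $y\in E$. The operator $\Sigma=\mathbb E\,uu'$ on $E$ therefore satisfies

$$(4\Lambda^2)^{-1}\mathrm{Id}\preceq\Sigma\preceq\mathrm{Id}.$$

Let $U:\mathbb R^s\to E$ have as columns the copies of $u$ built from $J_1,\dots,J_s$, and let $S=UU'$. Then $\mathbb ES=s\Sigma$ and

$$\mathbb ES^2=s\,\mathbb E(|u|^2uu')+s(s-1)\Sigma^2\preceq\frac{sQ}2\Sigma.$$

Since $x/(1+x/Q)\ge x-x^2/Q$ for $x\ge0$, it follows that

$$\Psi:=\mathbb E\big[S(\mathrm{Id}+S/Q)^{-1}\big]\succeq\frac s2\Sigma\succeq\frac{s}{8\Lambda^2}\mathrm{Id}.$$

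By Jensen's inequality, the mean of a convex function of a centered Gaussian vector increases with its covariance. Taking $g$ independent of $U$, this fact and a further use of Jensen's inequality give

$$\frac s{8\Lambda^2}\mathbb EF_l(g_E)\le\mathbb EF_l(\Psi g_E)\le\mathbb EF_l(U\zeta),\qquad\zeta=U'(\mathrm{Id}+S/Q)^{-1}g_E.$$

Given $U$, the vector $\zeta$ is Gaussian with covariance at most $(Q/4)I_s$, because $x/(1+x/Q)^2\le Q/4$. Hence

$$\mathbb EF_l(U\zeta)\le\frac{\sqrt Q}2\mathbb EF_l(U\gamma)\le\frac{\sqrt Q}2\mathbb EF_l(P_EZ).$$

The last step restores the truncated summands, which increases the covariance given the $J_i$. This proves (5.4).

*Summation.* By linearity, (5.4) holds for $F=\sum_lF_l$. The vector $\tilde Z=\sum_i\gamma_ix_{k,J_i}$ belongs to $X_0B_0(s)$, and $\|\tilde Z-Z\|_1\le2N\tau\sum_i|\gamma_i|$. Also $F(v)\le M_s(F)\|v\|_1$ for every $v$, since the canonical vectors belong to $X_0B_0(3)$. Therefore

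$$\mathbb EF(Z)\le M_s(F)\big(\mathbb E|Z|+4N\tau s\big)\le2\sqrt{sm}\,M_s(F).$$

Thus (3.1) holds with the constant $8\Lambda^2\sqrt{Qm/s}\le C(\log p)^2\sqrt{m(d+s)/s}$.

Finally, $|Av|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,Av\rangle|$ for a standard Gaussian vector $\xi$. A Euclidean seminorm is thus an average of seminorms of rank one, and it satisfies (5.4) with $d=1$. This proves the last assertion. ∎

The next lemma converts Assumption (H) into risk bounds.

**Lemma 5.1** *Suppose that $X_0$ satisfies (H)$(\mathcal C,s,m,W)$, and let $X$ be the associated design.*

*(i) For every $\operatorname{pen}\in\mathcal C$,*

$$\sup_{\beta^*\in B_0(s)}\mathbb E\|X\hat\beta-X\beta^*\|_n^2\ge\frac{\sigma^2}n\,\frac{m^2}{(\sqrt m+W)^2}.$$

*(ii) Let $B$ be such that $F(v)\le BM_s(F)|v|$ for all seminorms $F$ and all $v$. For every seminorm penalty satisfying (3.1), there is $\beta^*\in B_0(s)$ with $|X\beta^*|=4B\sigma\sqrt m$ such that, with probability at least $1/16$,*

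$$\inf_{\lambda\ge0}|X\hat\beta_\lambda-X\beta^*|\ge\sigma\min\Big(\frac{\sqrt m}4,\frac m{256W}\Big).$$

A finite $B$ exists because the columns of $X_0$ form a basis. In (ii), condition (3.1) refers to the penalty written in the coordinates of $X_0$, that is, before the columns are rescaled.

**Proof of Lemma 5.1.** Rescaling the coordinates of $\beta$ preserves sparsity and each class of penalties that we consider. We may therefore work with $y=\mu+g\in\mathbb R^p$, where $\mu\in X_0B_0(s)$, and with

$$\hat\mu=\operatorname*{argmin}_v\big\{\tfrac12|y-v|^2+f(v)\big\},$$

where $f(X_0\,\cdot)$ is the rescaled penalty. Put $\Delta=\hat\mu-\mu$. The prediction error is $\sigma^2|\Delta|^2/n$, and $g-\Delta\in\partial f(\hat\mu)$.

*(i)* Suppose that $R=\sup_\mu\mathbb E|\Delta|^2$ is finite. Consider the recession function $h(v)=\lim_{t\to\infty}f(tv)/t$. It equals the supremum of $\langle z,v\rangle$ over the slopes $z$ of the affine minorants of $f$ (Rockafellar [17, Theorem 13.3]).

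Let $\theta\in X_0B_0(s)$ be a unit vector and take $\mu=t\theta$ with $t>0$. Any affine minorant $\langle z,\cdot\rangle+b$ satisfies

$$\langle z,\hat\mu\rangle+b\le f(\hat\mu)\le f(0)+\langle g-\Delta,t\theta+\Delta\rangle.$$

Since $\langle g-\Delta,\Delta\rangle\le|g|^2/4$, taking expectations gives

$$t\langle z,\theta\rangle-|z|\sqrt R+b\le f(0)+t\sqrt R+p/4.$$

Divide by $t$ and let $t\to\infty$. This shows that $h(\theta)\le\sqrt R$.

The sublinear function $h$ is thus finite on the columns of $X_0$ and their opposites, and hence everywhere. It is the sum of the recession functions of the terms of $f$. Each of these is finite and depends on the same variables or linear forms as the original term. Therefore $F(v)=h(v)+h(-v)$ comes from a homogeneous penalty in $\mathcal C$, and $M_s(F)\le2\sqrt R$.

Now take $\mu=0$. The vector $g-\Delta$ is the slope of an affine minorant of $f$, so (3.1) yields

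$$m-\sqrt{mR}\le\mathbb E\langle g-\Delta,g_V\rangle\le\mathbb Eh(g_V)=\tfrac12\mathbb EF(g_V)\le W\sqrt R.$$

This proves (i).

*(ii)* Here $f=\lambda F$. Write $M=M_s(F)$, let $\theta$ attain this maximum, and take $\mu=t\theta$ with $t=4B\sqrt m$. By the Paley–Zygmund and Markov inequalities, the event

$$\{|g_V|\ge\sqrt m/2,\ \ F(g_V)\le16WM\}$$

has probability at least $3/16-1/16=1/8$. It is invariant under $g\mapsto-g$, so its intersection with $\{\langle g,\theta\rangle\le0\}$ has probability at least $1/16$.

Work on this intersection, and consider any $\lambda\ge0$ for which $|\Delta|\le\sqrt m/4$. The residual $r=g-\Delta$ satisfies $\langle r,v\rangle\le\lambda F(v)$ for every $v$, with equality at $v=\hat\mu$. Since $F(\Delta)\le tM/4$,

$$t|\Delta|\ge t\langle r,\theta\rangle=\langle r,\hat\mu\rangle-\langle r,\Delta\rangle\ge\lambda\big(tM-2F(\Delta)\big)\ge\lambda tM/2.$$

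Hence $\lambda M\le2|\Delta|$, and

$$m/8\le|g_V|\big(|g_V|-|\Delta|\big)\le\langle r,g_V\rangle\le\lambda F(g_V)\le32W|\Delta|.$$

This proves (ii). ∎

The upper bounds rest on the following auxiliary lemma. Its proof prunes a convex body much as one deletes vertices of small degree from a graph. The final comparison with a subdifferential is standard; see Oymak and Hassibi [15].

**Lemma 5.2** *Let $V_1,\dots,V_N$ be subspaces of dimension at most $s$ in a Euclidean space. There is a norm $\Omega$ such that, for every $\mu\in\bigcup_iV_i$, the minimizer $\hat\mu$ of $\frac12|\mu+g-v|^2+\Omega(v)$ satisfies*

$$\mathbb E|\hat\mu-\mu|^2\le3s+4\log(2N).$$

**Proof of Lemma 5.2.** We may assume that $s_i=\dim V_i\ge1$. Write $P_i=P_{V_i}$, and let $\gamma$ denote the standard Gaussian measure of the space under consideration. Put $t=2s+4\log(2N)$ and $c_i=(2\pi)^{-s_i/2}e^{-t/2}$. For a nonempty symmetric compact convex set $K$, define

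$$\Phi(K)=\gamma(K)-\sum_ic_i\operatorname{vol}_{V_i}(P_iK).$$

Let $K_0=\{z:|z|\le r,\ |P_iz|^2\le t\text{ for all }i\}$. Bounding the minimum of two numbers by their geometric mean gives

$$\int_{V_i}\min\big(c_i,(2\pi)^{-s_i/2}e^{-|y|^2/2}\big)\,dy\le2^{s_i/2}e^{-t/4}\le\frac1{2N}.$$

This integral is at least $\mathbb P(|P_ig|^2>t)+c_i\operatorname{vol}(P_iK_0)$. Hence $\Phi(K_0)\ge1/2-\mathbb P(|g|>r)>0$ for large $r$.

The functional $\Phi$ is continuous for the Hausdorff distance. By Blaschke's selection theorem, it has a maximizer $K$ among the symmetric compact convex subsets of $K_0$. Since $\Phi(K)>0$, the set $K$ has nonempty interior. Thus $\Omega(v)=\max_{z\in K}\langle z,v\rangle$ is a norm.

Fix $i$. For $y\in V_i$, put

$$K_y=\{u\in V_i^\perp:y+u\in K\},\qquad q(y)=(2\pi)^{-s_i/2}e^{-|y|^2/2}\gamma(K_y).$$

The function $q$ is even and upper semicontinuous. It is log-concave, being a marginal of a log-concave function (Prékopa [16]). Hence $A=\{q\ge c_i\}$ is a closed symmetric convex subset of $P_iK$. It is nonempty because $\Phi(K)>0$. By maximality,

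$$0\ge\Phi(K\cap P_i^{-1}A)-\Phi(K)\ge\int_{P_iK\setminus A}(c_i-q(y))\,dy.$$

So $P_iK\setminus A$ has measure zero. As $A$ is closed and $P_iK$ is a convex body, $A=P_iK$. In other words,

$$|y|^2+2\log\frac1{\gamma(K_y)}\le t\qquad\text{for all }y\in P_iK.\tag{5.5}$$

Let $\mu\in V_i$, and let $y$ maximize $\langle\mu,\cdot\rangle$ on $P_iK$. Every $z\in y+K_y$ belongs to $\partial\Omega(\mu)$. With $\Delta=\hat\mu-\mu$, monotonicity of the subdifferential gives $\langle g-\Delta-z,\Delta\rangle\ge0$, and so $|\Delta|\le|g-z|$.

Talagrand's transportation inequality [19] implies that $\mathbb E\operatorname{dist}^2(g,D)\le2\log(1/\gamma(D))$ for every closed set $D$ of positive measure. Applying it in $V_i^\perp$ and using (5.5), we get

$$\mathbb E|\Delta|^2\le\mathbb E|P_ig-y|^2+2\log\frac1{\gamma(K_y)}\le s_i+t.\qquad∎$$

**Proof of Theorems 4.1 and 4.2.**

- *The lower bounds.* On an orthogonal design, every estimator has maximal risk at least $c\sigma^2s\log(ep/s)/n$ over $B_0(s)$; see [2, Section 7], using monotonicity in $s$ when $s>p/2$. This suffices for Theorem 4.1 when $p-d<C$, and for Theorem 4.2 when $p<C$.

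  In the remaining cases, Lemmas 3.1 and 5.1(i) give $\mathcal R(\mathcal G_d,s)\ge c\sigma^2(p-d)/n$. Averaging this with the previous bound proves the lower bound of Theorem 4.1. Lemmas 3.2 and 5.1(i) give
  $$\mathcal R(\mathcal L_d,s)\ge\frac{c\sigma^2}n\,\frac{ms}{(d+s)(\log p)^4},$$
  and $m\ge cp/\log p$ yields the lower bound of Theorem 4.2.

- *The upper bounds.* Fix $X$. For a subspace $E$ of its range, let $\Omega_E$ be the norm given by Lemma 5.2 for the $\binom ps$ subspaces $P_EX\mathbb R^S$ with $\operatorname{Card}(S)=s$. Its risk bound is at most $Cs\log(ep/s)$.

  For Theorem 4.1, let $U$ be the span of the last $p-d$ columns, and let $E$ be its orthogonal complement in the range of $X$. The penalty
  $$\operatorname{pen}(\beta)=\frac{2\sigma^2}n\,\Omega_E(P_EX\beta/\sigma)$$
  depends only on $\beta_1,\dots,\beta_d$. The minimization over $X\beta$ splits into least squares on $U$ and the problem of Lemma 5.2 on $E$. The risk is therefore at most $\sigma^2(p-d+Cs\log(ep/s))/n$.

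  For Theorem 4.2, split the range of $X$ into at most $\lceil p/d\rceil$ orthogonal subspaces $E_l$ of dimension at most $d$, and take
  $$\operatorname{pen}(\beta)=\frac{2\sigma^2}n\sum_l\Omega_{E_l}(P_{E_l}X\beta/\sigma).$$
  This penalty belongs to $\mathcal L_d$. The problem splits again, and the risk is at most $C\sigma^2(p/d)s\log(ep/s)/n$. The zero penalty gives the other bound, $\sigma^2p/n$. ∎

**Proof of Proposition 4.1 and Corollary 4.1.** Lemma 5.1(ii) bounds the squared error from below by $c\sigma^2\min(m,m^2/W^2)/n$, with probability at least $1/16$. The values of $m$ and $W$ in Lemmas 3.1 and 3.2 give the proposition.

For the corollary, use the last assertion of Lemma 3.2 with $s=3$. For that design $F(v)\le M_3(F)\|v\|_1$, so we may take $B=\sqrt p$. Then $|X\beta^*|\le4\sigma p$. ∎
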